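# OVERTRAINING, THE BAUM WELCH ALGORITHM AND SHARP SAMPLE SIZE THRESHOLDS FOR KERNEL DENSITY ESTIMATION IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Micchelli and Olsen proposed estimating a high dimensional density by a Parzen estimator whose weights are trained by maximum likelihood. We determine how many observations this takes. Two inequalities, valid for every density and dimension, show when the trained weights collapse to Parzen's and when they compete with the best possible weights. They give sharp exponential thresholds for consistency in total variation as the dimension $d$ grows.

For any mixture of $e^{o(d)}$ Gaussians with identity covariance, the Gaussian Parzen estimator fails at every exponential sample size. Trained Gaussian weights, at the best fixed bandwidth, have threshold $(1.797\ldots)^d$, and the Kiefer–Wolfowitz estimator has threshold $(1.648\ldots)^d$. Clipping the peak of the kernel lowers the threshold for trained weights to $(1.511\ldots)^d$, and no convex combination of densities symmetric about the data points does better. For arbitrary signals in standard Gaussian noise whose log density obeys a law of large numbers, the same sample sizes, multiplied by the effective number of components, are sufficient. They are necessary in the worst case.

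## BACKGROUND

### 1. Field

This paper concerns nonparametric density estimation in high dimensions, and in particular the amount of data needed by a kernel estimator with trained weights.

### 2. Background Description

An acoustic model for speech must be fitted to a few thousand vectors in about 39 dimensions. With this in mind, C. A. Micchelli and P. A. Olsen, U.S. Patent 6,374,216 B1, 2002, place a kernel at each data vector and train the weights, either by the Baum Welch algorithm or by a penalized likelihood which leads to diagonal balancing of the kernel matrix. Their experiments are confined to scalar data. They leave open the question that motivates the method: does training the weights relieve the curse of dimensionality, or does it only reproduce the training set?

The same weights are used in D. Lashkari and P. Golland, "Convex clustering with exemplar-based models," *NIPS* 20, 2007, and in M. C. Jones and D. A. Henderson, "Maximum likelihood kernel density estimation: on the potential of convolution sieves," *Comput. Statist. Data Anal.* 53, 2009. Freeing the centers gives the estimator of J. Kiefer and J. Wolfowitz, *Ann. Math. Statist.* 27, 1956, cf. S. Geman and C.-R. Hwang, *Ann. Statist.* 10, 1982. For its multivariate theory see S. Saha and A. Guntuboyina, *Ann. Statist.* 48, 2020; J. A. Soloff, A. Guntuboyina and B. Sen, arXiv:2109.03466; Y. Han, Y. Shen and Y. Wu, arXiv:2610.40566; X. Wang and Z. Li, arXiv:2611.31728. The risk bounds known to us carry constants depending on $d$, and they do not locate the sample size at which the estimator begins to work.

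The growth with $d$ of the sample size needed by the Parzen estimator is tabulated in B. W. Silverman, *Density Estimation for Statistics and Data Analysis*, 1986, Section 4.5. The work closest to ours is G. Biroli and M. Mézard, "Kernel density estimators in large dimensions," arXiv:2408.05807, which finds phase transitions for the Parzen estimator when $\log n$ is proportional to $d$. Related memorization transitions appear in C. Lucibello and M. Mézard, *Phys. Rev. Lett.* 132, 2024, and C. Merger and S. Goldt, arXiv:2606.14390. There the kernel weights are equal. We know of no earlier determination of the thresholds for trained weights or for the Kiefer–Wolfowitz estimator.

## SUMMARY

Let $X_1,\dots,X_n$ be independent with density $p$ on $\mathbb R^d$. We write $P$ for their law, $P_n$ for the empirical measure and $X$ for a generic observation. Let $Z_n=\{1,\dots,n\}$, let $S^n$ be the standard simplex and let $\mathbf 1$ be the vector of ones. A *kernel* is an even probability density $k$ with $\kappa:=k(0)=\sup k<\infty$. We study

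$$f_c(x)=\sum_{j\in Z_n}c_j\,k(x-X_j),\qquad c\in S^n,\tag{1}$$

and put $K=\{k(X_i-X_j)\}_{i,j\in Z_n}$. The *Parzen estimator* has $c=\mathbf 1/n$. The *Baum Welch estimator* maximizes $\prod_i(Kc)_i$ over $S^n$. Throughout, estimators are exact maximizers, chosen measurably. Error is measured by $\mathrm{TV}(f,p)=\frac12\int|f-p|$.

Let $\varphi_t$ be the density of $N(0,tI_d)$ and $\varphi=\varphi_1$. The *clipped kernel* is the probability density

$$\bar\varphi_t(x)\ \propto\ \exp\Big(-\tfrac12\max\{|x|^2/t,\ d-d^{3/4}\}\Big).\tag{2}$$

A sequence of densities $p=p_d$ has *rate* $R\in\mathbb R$ if, as $d\to\infty$,

$$-\tfrac1d\log p(X)\to h:=R+\tfrac12\log(2\pi e)\quad\text{in probability}.\tag{3}$$

It is *noisy* if $p=G*\varphi$ for some probability measure $G=G_d$. One may regard $e^{Rd}$ as the effective number of components. For example, a mixture of $e^{o(d)}$ translates of $\varphi$ has rate $0$, and $G=N(0,sI_d)$ gives $R=\frac12\log(1+s)$.

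Unless stated otherwise, limits are taken as $d\to\infty$ with $(\log n)/d\to\alpha\in(0,\infty)$. An estimator is *consistent* if $E\,\mathrm{TV}\to0$, and it *fails completely* if $E\,\mathrm{TV}\to1$. The thresholds involve

$$a(t)=-\tfrac12\log\big(t(1-t)\big)-\tfrac t2,\qquad b(t)=\tfrac12(1-\log t),\tag{4}$$

where $a(t)=\infty$ for $t\ge1$. The convex function $a$ is least at $t_0=(\sqrt5-1)/2$. The function $\max\{a,b\}$ is least at the root $t_1=0.8414\ldots$ of $a=b$. For noisy sequences of rate $R$ we prove the following.

| Estimator | Consistent when $\alpha$ exceeds | Corresponding sample size |
|---|---|---|
| Parzen, Gaussian kernel | never | not exponential |
| Baum Welch, kernel $\varphi_{t_1}$ | $R+b(t_1)$ | $e^{Rd}(1.797\ldots)^d$ |
| Kiefer–Wolfowitz, kernel $\varphi$ | $R+\frac12$ | $e^{Rd}(1.648\ldots)^d$ |
| Baum Welch, kernel $\bar\varphi_{t_0}$ | $R+a(t_0)$ | $e^{Rd}(1.511\ldots)^d$ |
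| Kiefer–Wolfowitz, kernel $\bar\varphi_1$ | $R$ | $e^{Rd}$ |

The first three rows are sharp for every such sequence. The fourth is sharp for every mixture of $e^{o(d)}$ translates of $\varphi$, and for some mixture of each positive rate. For these densities it cannot be improved by any symmetric kernels and nonnegative weights, even if they are chosen with knowledge of $p$. The last row is optimal among all estimators in the worst case.

We also find the exact threshold for densities with independent, identically distributed coordinates, and the limiting risk of the Kiefer–Wolfowitz estimator of a single Gaussian throughout its critical window.

## DETAILED DESCRIPTION

### Penalized Maximum Likelihood and Overtraining

The behavior of trained weights is governed by the quantity

$$\Lambda(x)=n\,p(x)/\kappa,$$

which compares the density at $x$ with the contribution that a data point at $x$ makes to its own Parzen estimate. In this section and the next, $n$, $d$ and $p$ are arbitrary. We first observe that all three weightings of Micchelli and Olsen, cited above, share one property.

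**Lemma 1:** *Suppose that $c$ maximizes $\sum_i\log(Kc)_i-\frac\rho2c^TKc$ over $S^n$ for some $\rho\ge0$. Alternatively, suppose that $c=v/(\mathbf 1^Tv)$, where $v>0$ solves the balancing equations $v_i(Kv)_i=1$, $i\in Z_n$. Then*

$$(Kc)_i\ge\kappa/n,\qquad i\in Z_n.\tag{5}$$

**Proof:** In the first case, differentiation toward the $j$-th vertex gives

$$\sum_iK_{ij}/(Kc)_i-\rho(Kc)_j\le n-\rho\,c^TKc .$$

Choose $j$ to minimize $(Kc)_j$. Then $c^TKc\ge(Kc)_j$, so $\kappa/(Kc)_j\le n$. In the second case $\kappa v_i^2\le1$ for all $i$, whence $(Kc)_i=1/(v_i\mathbf 1^Tv)\ge\kappa/n$. ∎

**Theorem 1:** *Let $n\ge2$ and $\lambda>0$. Every random $c\in S^n$ satisfying (5) obeys*

$$\tfrac12E\|c-\mathbf 1/n\|_1\le P(\Lambda>\lambda)+2\sqrt{\lambda\log n}+2\lambda .$$

**Proof:** Put $A=\{\Lambda\le\lambda\}$ and $k_{ij}=K_{ij}/\kappa$. Since $k$ has integral one,

$$E[1_A(X_i)k_{ij}\mid X_j]\le\lambda/n,\qquad i\ne j.\tag{6}$$

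For $\eta>0$ let $T$ be the set of $i$ such that $X_i\in A$ and $k_{ij}\le\eta$ for all $j\neq i$. By (6) and Markov's inequality,

$$E|Z_n\setminus T|/n\le P(\Lambda>\lambda)+\lambda/\eta .$$

Let $S_j=\sum_{i\ne j}1_A(X_i)\min\{k_{ij},\eta\}$. Given $X_j$, its terms are independent. Since $e^v\le1+2v$ on $[0,1]$, we get $E\exp(S_j/\eta)\le\exp(2\lambda/\eta)$. Jensen's inequality then gives $E\max_jS_j\le\eta\log n+2\lambda$.

By (5), $1/n-c_i\le\sum_{j\ne i}k_{ij}c_j$. Summing over $T$,

$$\tfrac12\|c-\mathbf 1/n\|_1=\sum_{i\in Z_n}(1/n-c_i)_+\le|Z_n\setminus T|/n+\sum_jc_jS_j .$$

The last sum is at most $\max_jS_j$. Take $\eta=\sqrt{\lambda/\log n}$. ∎

Thus, when $\Lambda$ is typically much smaller than $1/\log n$, training returns the Parzen weights. No choice of the penalty parameter $\rho$ prevents this.

### Maximum Likelihood Estimation

We now turn to large $\Lambda$, and treat several models at once.

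The *model of degree* $r$ consists of all mixtures of translates of $k$ whose centers are averages of $r$ data points, with repetitions allowed. Degree one is (1). The *free model* consists of all $k*Q$ with $Q$ a probability measure, and we use it only for $k=\varphi$ or $\bar\varphi_1$. Its likelihood has a maximizer, because $Q$ may be projected onto the convex hull of the data without loss. This maximizer is the *Kiefer–Wolfowitz estimator*.

Each model is convex, so a maximum likelihood estimator $\hat f$ satisfies

$$P_n[g/\hat f]\le1\quad\text{for every }g\text{ in the model}.\tag{7}$$

**Lemma 2:** *Let $k=\varphi$ or $\bar\varphi_1$ and $\varepsilon=(nd)^{-2}$. There is a nonrandom set $N\subset\mathbb R^d$, with $\log|N|\le Cd\log(2nd)$ for an absolute constant $C$, having the following property. For every $\theta$, either $k(X_i-\theta)\le\kappa\varepsilon$ for all $i$, or there is $y\in\bigcup_j(X_j+N)$ such that $|k(X_i-\theta)-k(X_i-y)|\le\kappa\varepsilon$ for all $i$.*

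**Proof:** The function $k/\kappa$ has Lipschitz constant at most $\sqrt d+1$. It is at most $\varepsilon$ outside the ball of radius $(d+4\log(nd))^{1/2}$. Let $N$ be a minimal $\varepsilon/(\sqrt d+1)$-net of this ball. ∎

Put $H=r\log(4n)$ for the model of degree $r$, and $H=\log(2n|N|+1)$ for the free model.

**Lemma 3:** *Let $\lambda\ge H$ and $A=\{\Lambda\ge\lambda\}$. Let $U$ be a bounded function on $[0,\infty)$ with Lipschitz constant $\ell$. Then, with the supremum taken over the model,*

$$E\sup_f\,(P_n-P)[1_AU(f/p)]\le6\ell\sqrt{H/\lambda}.$$

**Proof:** Introduce an independent sample $X_1',\dots,X_n'$, and enlarge the model to the one built from all $2n$ points. The enlarged model is unchanged by exchanging $X_i$ and $X_i'$, so the usual symmetrization with independent signs $\epsilon_i$ applies.

We then use the contraction principle: for $\ell$-Lipschitz functions $U_i$ and a bounded set of vectors $v$, one has $E\sup_v\sum_i\epsilon_iU_i(v_i)\le\ell E\sup_v\sum_i\epsilon_iv_i$, cf. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, 1991, proof of Theorem 4.12. By linearity in $f$, the expectation to be bounded is at most

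$$2\ell\,E\sup_y\sum_i\epsilon_i\xi_i(y),\qquad \xi_i(y)=\frac{1_A(X_i)\,k(X_i-y)}{n\,p(X_i)},$$

where $y$ runs over the allowed centers.

For fixed $y$ we have $0\le\xi_i\le1/\lambda$ and $E\xi_i\le1/n$. In degree $r$ there are at most $(2n)^r$ centers, each determined by at most $r$ points. Condition on those points. Since $\cosh v\le1+v^2$ for $|v|\le1$,

$$E\exp\Big(s\sum_i\epsilon_i\xi_i(y)\Big)\le2^r\exp(s^2/\lambda),\qquad0<s\le\lambda .$$

Taking $s=\sqrt{H\lambda}$ bounds the expected supremum by $2\sqrt{H/\lambda}$.

In the free model, Lemma 2 replaces each sum either by zero or by the sum at one of $n|N|$ centers, each determined by one data point. The error is at most $1/\lambda\le\sqrt{H/\lambda}$, and the same estimate applies. ∎

Let $\Delta_m$ be the expected infimum of $\mathrm{TV}(g,p)$ over the model built from $X_1,\dots,X_m$. It is the error of an oracle who knows $p$. In the free model it does not depend on $m$, and we take $m=0$.

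The next proof uses a familiar bounded substitute for the log likelihood on convex models, cf. S. van de Geer, *J. Nonparametr. Statist.* 6, 1996; Y. Baraud and L. Birgé, *Ann. Statist.* 46, 2018. For contraction in mixture models see A. Rakhlin, D. Panchenko and S. Mukherjee, *ESAIM Probab. Stat.* 9, 2005.

**Theorem 2:** *In each of these models, for $m\le n$ and $\lambda>0$,*

$$E\,\mathrm{TV}(\hat f,p)^2\le2\Delta_m+\frac{2m}n+2P(\Lambda<\lambda)+12\sqrt{H/\lambda}.$$

**Proof:** We may assume $\lambda\ge H$. The function $u(\rho)=(\rho-1)/(\rho+1)$ is bounded by one, is 2-Lipschitz, and satisfies

$$\frac{1-1/\rho}2\le u(\rho)=\frac{\rho-1}2-\frac{(\rho-1)^2}{2(\rho+1)}.\tag{8}$$

For every density $f$, the Cauchy–Schwarz inequality gives

$$P[u(f/p)]=-\frac12\int\frac{(f-p)^2}{f+p}\le-\mathrm{TV}(f,p)^2 .$$

Let $g$ be a member of the model that depends only on $X_1,\dots,X_m$. By (7) and (8), $P_n[(\hat f-g)/(\hat f+g)]\ge0$. Moreover,

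$$u(\hat f/p)-\frac{\hat f-g}{\hat f+g}=\frac{2\hat f(g-p)}{(\hat f+p)(\hat f+g)}\ge-\frac{2(p-g)_+}p .$$

The ratio $(p-g)_+/p$ is at most one, and its mean at $X_i$ is $E\,\mathrm{TV}(g,p)$ for $i>m$. Hence $EP_n[u(\hat f/p)]\ge-2\Delta_m-2m/n$.

It remains to bound $E(P_n-P)[u(\hat f/p)]$. The set $\{\Lambda<\lambda\}$ contributes at most $2P(\Lambda<\lambda)$, and Lemma 3 handles its complement. ∎

### Thresholds in High Dimensions

Theorems 1 and 2 leave only a logarithmic range of $\Lambda$ undecided. Under (3) this range is negligible.

By Chebyshev's inequality, $\mathrm{TV}(\bar\varphi_t,\varphi_t)\le\mathrm{Prob}(\chi_d^2<d-d^{3/4})\to0$. The two kernels therefore give asymptotically the same mixtures. Their heights differ greatly, however: $\varphi_t(0)=(2\pi t)^{-d/2}$, while $\bar\varphi_t(0)=(2\pi et)^{-d/2}e^{o(d)}$. Consequently, in probability,

$$\frac{\log\Lambda(X)}d\to\begin{cases}\alpha-R-b(t),&k=\varphi_t,\\ \alpha-R+\frac12\log t,&k=\bar\varphi_t.\end{cases}\tag{9}$$

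For the model (1) with $k=\varphi_t$, define the *oracle exponent*

$$\alpha^*(t)=\inf\{\beta>0:\ \Delta_{\lceil e^{\beta d}\rceil}\to0\}.$$

Since $\Delta_m$ is nonincreasing in $m$, no weights are consistent when $\alpha<\alpha^*(t)$, with either kernel.

We use the sets $A_\delta=\{x:|d^{-1}\log p(x)+h|\le\delta\}$. They satisfy $P(A_\delta)\to1$ and have volume at most $e^{(h+\delta)d}$. Also, since $\varphi_s$ has integral one, a ball $B$ of radius $\rho$ satisfies

$$\operatorname{vol}B\le(2\pi s)^{d/2}e^{\rho^2/(2s)}\ \ (s>0),\qquad\text{so}\qquad\operatorname{vol}B\le(2\pi e\rho^2/d)^{d/2}.\tag{10}$$

**Lemma 4:** *Let $p$ have rate $R$ and let $k=\varphi_t$, where $t$ may depend on $d$. Suppose there are sets $A$ with $P(A)\to1$, and random sets $J\subset Z_n$, such that*

$$\max_{j\notin J}\int_A\varphi_t(x-X_j)\,dx\to0\ \text{ in probability},\qquad\limsup\frac1d\log\big(t^{d/2}E|J|\big)<R .$$

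*Then $\min_c\mathrm{TV}(f_c,p)\to1$ in probability.*

**Proof:** Let $V$ be the union of the balls of radius $\sqrt{(1+\delta)td}$ about $X_j$, $j\in J$. Uniformly in $c$, the mass that $f_c$ gives to $(A\cap A_\delta)\setminus V$ tends to zero in probability. By (10),

$$E\,P(A_\delta\cap V)\le E|J|\,\big((1+\delta)t\big)^{d/2}e^{-(R-\delta)d},$$

which tends to zero for small $\delta$. Thus $P((A\cap A_\delta)\setminus V)\to1$ in probability. ∎

Taking $J=Z_n$ gives

$$\alpha^*(t)\ge R-\tfrac12\log t.\tag{11}$$

**Theorem 3:** *Let $p$ be any sequence of rate $R$, and fix $t>0$.*

*(a) The Parzen estimator with kernel $\varphi_{t_d}$ fails completely for every $\alpha$ and every nonrandom sequence $t_d>0$.*

*(b) If $\alpha<R+b(t)$ and $k=\varphi_t$, all the weights in Lemma 1 satisfy $E\|c-\mathbf 1/n\|_1\to0$, and the resulting estimators fail completely.*

*(c) If $\alpha>\max\{\alpha^*(t),R+b(t)\}$, the Baum Welch estimator with kernel $\varphi_t$ is consistent.*

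*(d) If $\alpha>\alpha^*(t)$, the Baum Welch estimator with kernel $\bar\varphi_t$ is consistent.*

**Proof:** (a) Choose $\tau>0$ with $\alpha+\frac12\log\tau<R$. Along a subsequence on which $t_d\le\tau$, Lemma 4 applies with $J=Z_n$. So assume $t_d>\tau$, and let $v=\operatorname{vol}A_\delta$ with $\delta<\frac12$.

Apply Plancherel's formula and split the frequencies at radius $\sqrt{\eta d}$. Using $|\widehat{1_{A_\delta}}|\le v$ and (10), we obtain

$$\int_{A_\delta}\varphi_{t_d}*1_{A_\delta}\le v^2\Big(\frac{e\eta}{2\pi}\Big)^{d/2}+v\,e^{-\tau\eta d/2}\le v\big(e^{-d}+e^{-\tau\eta d/2}\big)$$

for some $\eta>0$ that depends only on $h$. The Parzen estimator has mean $p*\varphi_{t_d}$, and $p\le e^{-(h-\delta)d}$ on $A_\delta$. Its expected mass on $A_\delta$ is therefore at most

$$P(A_\delta^c)+e^{2\delta d}\big(e^{-d}+e^{-\tau\eta d/2}\big).$$

This tends to zero when $\delta<\tau\eta/4$.

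(b) By (9), Theorem 1 applies with $\lambda=e^{-\delta d}$ for small $\delta$. Now use (a).

(c), (d) Apply Theorem 2 with $m=\lceil e^{\beta d}\rceil$, where $\alpha^*(t)<\beta<\alpha$, and with $\lambda=e^{\delta d}$ for small $\delta$. By (9), and in case (d) also by (11), $P(\Lambda<\lambda)\to0$. ∎

So, for each individual sequence, the clipped Baum Welch estimator has the same threshold as the oracle. Without clipping, the threshold is $\max\{\alpha^*(t),R+b(t)\}$.

### The Best Weights

We now compute $\alpha^*(t)$. The first tool is a weighted form of the soft covering lemma of information theory, cf. T. S. Han and S. Verdú, *IEEE Trans. Inform. Theory* 39, 1993; P. Cuff, *ibid.* 59, 2013. The weights are those of importance sampling, cf. S. Chatterjee and P. Diaconis, *Ann. Appl. Probab.* 28, 2018. Exponents of the form "mutual information plus relative entropy" also govern mismatched random codebooks, see I. Kontoyiannis and R. Zamir, *IEEE Trans. Inform. Theory* 52, 2006.

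**Lemma 5:** *Let $q$ and $g>0$ be densities, and let $p=q*\varphi_t$. Let $(Y,X)$ have density $q(y)\varphi_t(x-y)$, and put*

$$L(y,x)=\frac{q(y)\varphi_t(x-y)}{g(y)p(x)} .$$

*If $Y_1,\dots,Y_m$ are independent with density $g$, then for every $\ell>0$*

$$E\min_{c\in S^m}\mathrm{TV}\Big(\sum_jc_j\varphi_t(\cdot-Y_j),\,p\Big)\le2\,\mathrm{Prob}\big(L(Y,X)>\ell\big)+\sqrt{\ell/m}.$$

**Proof:** The function $F(x)=p(x)\,m^{-1}\sum_jL(Y_j,x)$ is a nonnegative combination of the kernels, and $EL(Y_1,x)=1$. Split $L$ at the level $\ell$. The average of the lower parts has variance at most $\ell/m$. The upper parts contribute at most $2\,\mathrm{Prob}(L>\ell)$ to $E\int|F-p|$. Hence $E\int|F-p|$ obeys the stated bound.

Finally $|\int F-1|\le\int|F-p|$, so $\mathrm{TV}(F/\!\int F,p)\le\int|F-p|$. If $F=0$, any weights satisfy this last bound. ∎

**Theorem 4:** *For every noisy sequence of rate $R$ and $0<t<1$, we have $\alpha^*(t)\le R+a(t)$.*

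**Proof:** Apply Lemma 5 with $g=p$ and $q=G*\varphi_{1-t}$. By (3),

$$\frac1d\log\frac{\varphi_t(X-Y)}{p(X)}\to R-\frac12\log t .$$

Write $Y=\Theta+W$, with $\Theta\sim G$ and $W\sim\varphi_{1-t}$ independent. Changing the law of $W$ to $\varphi$ gives

$$E\Big[\frac{q(Y)}{p(Y)}\,\frac{\varphi(W)}{\varphi_{1-t}(W)}\Big]=\int q=1 .$$

By Markov's inequality and the law of large numbers,

$$\frac1d\log\frac{q(Y)}{p(Y)}\le\frac1d\log\frac{\varphi_{1-t}(W)}{\varphi(W)}+o_P(1)=-\frac12\log(1-t)-\frac t2+o_P(1).$$

Adding the two estimates gives $d^{-1}\log L\le R+a(t)+o_P(1)$, and the claim follows. ∎

For the converse we consider two families.

* **(I)** $R=0$, and $p$ is any mixture of $M=e^{o(d)}$ translates $\varphi(\cdot-\theta_l)$.
* **(II)** $R>0$, and $p$ is the equally weighted mixture of $M=\lceil e^{Rd}\rceil$ translates with $\theta_l=10d\,3^lv$, $l\in Z_M$, where $v$ is a unit vector.

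Both families have rate $R$. Indeed, write $X=\theta_l+Z$, and let $w_l$ be the weight of the component that generated $X$. Then

$$p(X)\ge w_l\varphi(Z),\qquad\mathrm{Prob}(w_l<e^{-\delta d}/M)\le e^{-\delta d}.\tag{12}$$

For the opposite bound in (I), use $E[p(X)/\varphi(Z)]=1$. In (II), the other components contribute at most $\varphi(0)e^{-d^2}$ when $|Z|\le d$.

**Theorem 5:** *Let $p$ belong to family (I) or (II).*

*(a) If $t>0$ is fixed, $k=\varphi_t$ and $\alpha<R+a(t)$, then $\min_c\mathrm{TV}(f_c,p)\to1$ in probability. Hence $\alpha^*(t)=R+a(t)$.*

*(b) If $\alpha<R+a(t_0)$, then*

$$\inf\ \mathrm{TV}\Big(\sum_{j\in Z_n}c_jk_j(\cdot-X_j),\,p\Big)\ge\frac12-o_P(1),$$

*where the infimum is over all $c\in S^n$ and all even probability densities $k_1,\dots,k_n$.*

**Proof:** Fix a small $\delta>0$. Let $B_l$ be the ball of radius $\sqrt{(1+\delta)d}$ about $\theta_l$, and let $A=A_\delta\cap\bigcup_lB_l$. Then $P(A)\to1$.

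Define $I_j=Z_M$ in case (I). In case (II), let $I_j$ contain only the index of the component that generated $X_j$. Thus $|I_j|=e^{o(d)}$. With probability tending to one, every $X_j$ lies within distance $d$ of its own center, and we work on this event when making geometric assertions. Given the component of $X_j$, for every fixed $z$ and $s>0$,

$$E\exp\Big(-\frac{|X_j-z|^2}{2s}\Big)\le\Big(\frac s{1+s}\Big)^{d/2}.\tag{13}$$

(a) Let $W\sim\varphi_t$. With probability $1-o(1)$, uniformly in the data and in $j$,

$$\big||W|^2-td\big|\le\delta d,\qquad|W\cdot(X_j-\theta_l)|\le\delta\sqrt d\,|X_j-\theta_l|\quad(l\in I_j).$$

Suppose that these hold and that $X_j+W\in B_l$. Then $|X_j-\theta_l|=O(\sqrt d)$, so $l\in I_j$. Expanding $|X_j-\theta_l+W|^2$ gives

$$|X_j-\theta_l|^2\le\sigma d,\qquad\sigma:=1-t+C_t\delta,$$

with $C_t$ depending only on $t$. Let $J$ be the set of $j$ for which this inequality holds for some $l\in I_j$. The first hypothesis of Lemma 4 is then satisfied.

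If $t>1$, the set $J$ is empty for small $\delta$. If $t\le1$, take $\delta$ so small that $\sigma<1$. Markov's inequality and (13) with $s=\sigma/(1-\sigma)$ give

$$E|J|\le n\,e^{o(d)}(\sigma e^{1-\sigma})^{d/2}.$$

As $\delta\to0$, we have $\frac12\log(t\sigma e^{1-\sigma})\to-a(t)$. So Lemma 4 applies, and Theorem 4 gives the equality.

(b) We consider the points of $A$ whose reflection in a data point also lies in $A$. For a convex body, such a set is a Macbeath region, cf. A. M. Macbeath, *Ann. of Math.* 56, 1952.

Suppose $x\in B_l$ and $2X_j-x\in B_{l'}$. Then $l,l'\in I_j$. In case (II) this holds because $3^l+3^{l'}=2\cdot3^{l''}$ forces $l=l'=l''$. The parallelogram law gives

$$\Big|x-X_j-\frac{\theta_l-\theta_{l'}}2\Big|^2\le(1+\delta)d-\Big|X_j-\frac{\theta_l+\theta_{l'}}2\Big|^2 .$$

Let $V$ be the union of the balls described by this inequality, over $j\in Z_n$ and $l,l'\in I_j$. By (10) and (13), for every $s>0$,

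$$E\,P(A\cap V)\le n\,e^{o(d)}\,e^{-(h-\delta)d}\,(2\pi s)^{d/2}e^{(1+\delta)d/(2s)}\Big(\frac s{1+s}\Big)^{d/2}.$$

Take $s=t_0$, so that $1+s=1/s$. The right side becomes $\exp\{d(\alpha-R-a(t_0)+O(\delta)+o(1))\}$. Thus $P(A\setminus V)\to1$ in probability for small $\delta$.

For every $j$, the reflection of $A\setminus V$ in $X_j$ is disjoint from $A$. Hence every density symmetric about $X_j$ gives $A\setminus V$ mass at most $\frac12$. The same is true of any convex combination of such densities. ∎

**Remark:** Part (b) covers variable bandwidths, local covariance matrices and arbitrary symmetric kernel shapes, however they are chosen. The constant $\frac12$ cannot be increased, as the density $\frac12\{p(x)+p(2X_1-x)\}$ shows.

For independent coordinates the oracle exponent can be computed in general. The result also shows that a Gaussian component in $p$ is necessary in this setting. We write $D$ for relative entropy.

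**Theorem 6:** *Let $p(x)=\prod_{i\in Z_d}p_1(x_i)$, where $\int p_1|\log p_1|<\infty$, so that $p$ has a rate $R$. If $p_1=q_1*N(0,t)$ for a probability measure $q_1$ on $\mathbb R$, then*

$$\alpha^*(t)=R-\tfrac12\log t+D(q_1\|p_1).$$

*Otherwise $\alpha^*(t)=\infty$.*

**Proof:** When $D(q_1\|p_1)<\infty$, the upper bound follows from Lemma 5, with $g=p$ and $q=q_1^{\otimes d}$, and the law of large numbers.

For the lower bound, choose continuous functions $g_1,g_2,\dots$, bounded by one, whose integrals determine probability measures on $\mathbb R$. Let $\nu_x$ be the empirical distribution of the coordinates of $x$. For an integer $m$ define

$$A=\Big\{x:\Big|\int g_l\,d\nu_x-\int g_lp_1\Big|\le\frac1m,\ l\in Z_m\Big\},$$

$$F_m=\Big\{\nu:\Big|\int g_l\,d(\nu*N(0,t))-\int g_lp_1\Big|\le\frac2m,\ l\in Z_m\Big\}.$$

Then $P(A)\to1$. If $\nu_y\notin F_m$, Chebyshev's inequality gives $\int_A\varphi_t(x-y)\,dx\le m^2/d$.

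Put $J=\{j:\nu_{X_j}\in F_m\}$. The set $F_m$ is weakly closed, so Sanov's theorem gives

$$\limsup\frac1d\log E|J|\le\alpha-\inf_{\nu\in F_m}D(\nu\|p_1).$$

The sets $F_m$ decrease to $\{q_1\}$, or to the empty set if no $q_1$ exists. Relative entropy has compact sublevel sets, so the infimum increases to $D(q_1\|p_1)$ or to $\infty$, respectively. Apply Lemma 4 with $m$ large. ∎

### Free Centers Instead of Data Points

Let $\hat f=\varphi*\hat Q$ be the Kiefer–Wolfowitz estimator with kernel $\varphi$, and put $k_i(\theta)=\exp(-|X_i-\theta|^2/2)$. Taking $g=\varphi(\cdot-X_i)$ in (7) gives the analogue of (5):

$$\int k_i\,d\hat Q\ge1/n,\qquad i\in Z_n.\tag{14}$$

**Lemma 6:** *Suppose $\log n=O(d)$. Let $T_0=\{i:\Lambda(X_i)\le d^{-13}\}$, let $B_i$ be the open ball of radius $\sqrt{6\log d}$ about $X_i$, and let $w_i=\int_{B_i}k_i\,d\hat Q$. There is $T\subset T_0$ such that the balls $B_i$, $i\in T$, are disjoint and*

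$$E|T_0\setminus T|/n\to0,\qquad E\sum_{i\in T}(1/n-w_i)_+\to0 .$$

**Proof:** Put $\lambda=d^{-13}$ and $\eta=d^{-3}$, so that $B_i=\{k_i>\eta\}$. Let $T$ consist of those $i\in T_0$ with $k_i(X_j)\le\eta^4$ for all $j\ne i$. The corresponding balls are disjoint, and (6) gives $E|T_0\setminus T|/n\le\lambda/\eta^4=1/d$.

Let $S(\theta)=\sum_{i\in T_0}\min\{k_i(\theta),\eta\}$. By (14), $\sum_{i\in T}(1/n-w_i)_+\le\sup_\theta S(\theta)$. For $y\in X_j+N$, the $j$-th term of $S(y)$ is at most $\eta$, and the others are independent given $X_j$. Lemma 2 and the exponential estimate in the proof of Theorem 1 therefore give

$$E\sup_\theta S(\theta)\le\eta\big(1+\log(n|N|)\big)+2\lambda+d^{-2}=O(1/d).\qquad∎$$

**Theorem 7:** *Let $p$ be a noisy sequence of rate $R$.*

*(a) The Kiefer–Wolfowitz estimator with kernel $\varphi$ is consistent if $\alpha>R+\frac12$.*

*(b) If $\alpha<R+\frac12$, its distance from the Parzen estimator with kernel $\varphi$ tends to zero in probability, and it fails completely.*

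*(c) With kernel $\bar\varphi_1$, the Kiefer–Wolfowitz estimator is consistent if $\alpha>R$.*

**Proof:** Parts (a) and (c) follow from Theorem 2 and (9), because $b(1)=\frac12$, $H=O(d^2)$ and $\Delta_0\le\mathrm{TV}(k,\varphi)\to0$.

For (b), Lemma 6 and (9) show that

$$\zeta:=|Z_n\setminus T|/n+\sum_{i\in T}(1/n-w_i)_+\to0$$

in mean. Since $\sum_{i\in T}w_i\ge1-\zeta$ and the balls are disjoint, the mass of $\hat Q$ outside them is at most $\zeta$. For the same reason $\sum_{i\in T}\int_{B_i}(1-k_i)\,d\hat Q\le\zeta$.

The Hellinger affinity of $\varphi(\cdot-\theta)$ and $\varphi(\cdot-X_i)$ is $k_i(\theta)^{1/4}$, so their total variation distance is at most $\sqrt{1-k_i(\theta)}$. Move the mass of $B_i$ to $X_i$ for each $i\in T$, and the remaining mass to $X_1$. This changes $\hat f$ by at most $\sqrt\zeta+\zeta$ in total variation. The new weights satisfy $c_i\ge w_i$ on $T$, so $\frac12\|c-\mathbf 1/n\|_1\le\zeta$. Now use Theorem 3(a). ∎

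**Remark:** For $\alpha<R$, no estimator is consistent for all noisy sequences of rate $R$. Take $M=\lceil e^{Rd}\rceil$ equally weighted components. Choose each center independently and uniformly from its own list of $d$ sites, all $Md$ sites being at mutual distances at least $60d$. Each resulting sequence has rate $R$, as in (II). At least $M-n$ components are unobserved, and their centers remain uniform given the data. The balls of radius $\sqrt{2d}$ about these centers receive expected mass at most $1/d$ from any estimated density, and mass $1-o(1)$ from $p$.

For a single Gaussian we can describe the whole transition. In the next theorem $n$ is unrestricted.

**Theorem 8:** *If $p=\varphi$, the Kiefer–Wolfowitz estimator with kernel $\varphi$ satisfies*

$$\lim_{d\to\infty}\ \sup_{n\ge1}\ \Big|E\,\mathrm{TV}(\hat f,\varphi)-\mathrm{Prob}(\chi^2_d>2\log n)\Big|=0 .$$

**Proof:** It suffices to take a sequence $n=n_d$ with $\mathrm{Prob}(\chi_d^2\le2\log n)\to w$ and to prove $E\,\mathrm{TV}\to1-w$. Here $\Lambda(x)=ne^{-|x|^2/2}$. The density of $\chi_d^2$ is $O(d^{-1/2})$, so $P(\Lambda\ge d^C)\to w$ for every fixed real $C$.

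If $w=1$, apply Theorem 2 with $\lambda=d^3\log(nd)$. We have $P(\Lambda<\lambda)\to0$, since for large $d$ either $\log n\le10d$ and $\lambda\le d^5$, or else $2\log(n/\lambda)\ge10d$. From now on let $w<1$, so that $\log n=O(d)$.

*Lower bound.* Let $Q_1$ be the restriction of $\hat Q$ to $\{|\theta|^2<d/2\}$, with total mass $|Q_1|$, and put $f_1=\varphi*Q_1$. All but a vanishing expected fraction of the balls $B_i$ lie outside this region. Since $\hat Q(B_i)\ge w_i$, Lemma 6 gives $E|Q_1|\le w+o(1)$. If $w>0$, then $n\to\infty$ and $|T_0|/n\to1-w$ in probability, so also $|Q_1|\le w+o_P(1)$.

The ball $\{|x|^2\le5d/4\}$ has $P$-measure $1-o(1)$ and receives mass $o(1)$ from $\hat f-f_1$. Hence $E\,\mathrm{TV}\ge1-w-o(1)$. This settles the case $w=0$.

*The fit on a central ball.* Let $0<w<1$, and write $w=\Phi(z)$, where $\Phi$ is the standard normal distribution function. The set $A=\{\Lambda\ge d^5\}$ is a centered ball with $P(A)\to w$. The function $\psi(\theta)=\int_A\varphi(x-\theta)\,dx$ decreases with $|\theta|$, so

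$$\int_A\hat f=\int\psi\,dQ_1+o(1)\le w^2+o_P(1).\tag{15}$$

Put $\rho=\hat f/(w\varphi)$. By (7) with $g=\varphi$, and by (8),

$$P_n[1_Au(\rho)]\ge\tfrac12(P_n(A)-w)=o_P(1).$$

Apply Lemma 3 with $U(v)=u(v/w)$. The supremum there has expectation $o(1)$. It is bounded below by its value at $f=\varphi$, which tends to zero in $L^1$, so it is $o_P(1)$. Therefore $P[1_Au(\rho)]\ge-o_P(1)$. Using (8) and (15),

$$\int_A\frac{(\rho-1)^2}{\rho+1}\,dP\le\int_A(\rho-1)\,dP+o_P(1)\le o_P(1).$$

The Cauchy–Schwarz inequality now yields

$$\int_A|f_1-w\varphi|\to0\quad\text{in probability}.\tag{16}$$

In particular $\int\psi\,dQ_1\to w^2$, and hence $\int(\psi(0)-\psi)\,dQ_1\to0$. When $|\theta|^2=\varepsilon\sqrt d$, the central limit theorem gives $\psi(\theta)\to\Phi(z-\varepsilon/\sqrt2)<w$. It follows that, for every $\varepsilon>0$,

$$Q_1\{|\theta|^2>\varepsilon\sqrt d\}\to0\quad\text{in probability}.\tag{17}$$

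*Extension by dilation.* Fix $\beta,\gamma>0$. Put $s=1+\beta/\sqrt d$ and $A'=\{x\in A:|x|^2\ge d-\gamma\sqrt d\}$. The ratio $\omega(x)=s^d\varphi(sx)/\varphi(x)$ is at most $e^{\beta\gamma}$ on $A'$, and

$$s^d\varphi(sx-\theta)=\omega(x)\,\varphi(x-\theta)\,e^{(s-1)\theta\cdot x}.$$

Uniformly for $|\theta|^2\le\varepsilon\sqrt d$,

$$\int\varphi(x-\theta)\,\big|e^{(s-1)\theta\cdot x}-1\big|\,dx\le e^{\beta\varepsilon}-1+o(1).$$

A change of variables, together with (16) and (17), gives

$$\int_{sA'}|f_1-w\varphi|\le e^{\beta\gamma}(e^{\beta\varepsilon}-1)+o_P(1).$$

Since $\varepsilon$ is arbitrary, the left side tends to zero in probability. Finally,

$$P(sA')\to\Phi(z+\sqrt2\beta)-\Phi(\sqrt2\beta-\gamma/\sqrt2),$$

which is as near to one as we please if first $\beta$ and then $\gamma$ is taken large. Thus $\int\min\{\hat f,\varphi\}\ge w-o_P(1)$, that is, $\mathrm{TV}(\hat f,\varphi)\le1-w+o_P(1)$. ∎

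### Raising the Degree of the Centers

The estimator in Theorem 7(c) requires an optimization over all centers. For finite mixtures, its exponent can be approached within the finite problem to which the Baum Welch algorithm applies. The centers in the model of degree $r$ are the images of the lattice points $j/r\in S^n$, $j\in\mathbb Z_+^n$, under $c\mapsto\sum_ic_iX_i$. There are at most $n^r$ of them.

**Theorem 9:** *Fix an integer $r\ge2$ and $R\ge0$, and let $t=1-1/r$. Let $p$ be any mixture of at most $e^{Rd}$ translates of $\varphi$. The maximum likelihood estimator in the model of degree $r$ with kernel $\bar\varphi_t$ is consistent whenever*

$$\alpha>R+\frac12\log\frac r{r-1}.$$

**Proof:** Choose $\delta>0$ with $\alpha-4\delta>R-\frac12\log t$, and put $m=\lfloor ne^{-\delta d}\rfloor$. By (12), $P(\Lambda<e^{\delta d})\to0$. By Theorem 2 it remains to show that $\Delta_m\to0$.

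The components of weight at least $e^{-(R+\delta)d}$ have total weight at least $1-e^{-\delta d}$. With probability tending to one, uniformly in the component, each of them generates at least $r\lceil e^{(\alpha-R-3\delta)d}\rceil$ of the first $m$ observations.

Condition on the component labels, and divide the observations from component $l$ into disjoint groups of $r$. The group averages are independent with density $\varphi_{1/r}(\cdot-\theta_l)$. Apply Lemma 5 with both $g$ and $q$ equal to this density. Here $d^{-1}\log L\to-\frac12\log t$, which is less than $\alpha-R-3\delta$. So $\varphi(\cdot-\theta_l)$ is approximated with expected error $o(1)$, uniformly in $l$.

Combine these approximations with the weights of the components, and replace $\varphi_t$ by $\bar\varphi_t$. ∎

### Density Estimation with Parzen, Baum Welch and Free Centers: A Comparison

Theorems 3, 4, 5 and 7 establish the table in the Summary. For families (I) and (II), the Baum Welch estimator with kernel $\varphi_t$ has the exact threshold $R+\max\{a(t),b(t)\}$, and with kernel $\bar\varphi_t$ it has the exact threshold $R+a(t)$. At the best bandwidths the two bases are

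$$e^{b(t_1)}=\sqrt{e/t_1}=1.797\ldots,\qquad e^{a(t_0)}=\Big(\frac{1+\sqrt5}2\Big)^{3/2}e^{-(\sqrt5-1)/4}=1.511\ldots .$$

For noisy data, then, training the weights does relieve the curse of dimensionality: it reduces a superexponential requirement to an exponential one. Below the exponent $R+b(t)$, however, training with the Gaussian kernel has asymptotically no effect, with or without the quadratic penalty. The obstruction is the height of the kernel at the origin, and clipping removes it.

One consequence is that the Kiefer–Wolfowitz estimator can be beaten even when its model is correct. For every noisy sequence of rate $R$ and every $\alpha$ with $R+a(t_0)<\alpha<R+\frac12$, it fails completely, while the clipped Baum Welch estimator, whose centers are confined to the data, is consistent.

Theorems 1 and 2 hold for all $n$ and $d$. The remaining theorems are asymptotic in $d$, and apart from Theorem 8 they identify only exponents. They do not predict performance at a particular dimension such as 39. We have not treated signed weights or the number of iterations needed to compute the maximizers.
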